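# One Upload is Enough: Parallel Reward-Free Exploration without Communication, and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for parallel exploration in reinforcement learning (RL) usually rely on a server that repeatedly merges the agents' data and sends back new policies. We remove this server from the exploration phase of reward-free RL in linear Markov decision processes (MDPs) and two-player zero-sum Markov games (MGs). We show that $P$ agents who explore in isolation for $K$ episodes each, and upload their trajectories once, attain suboptimality $\tilde{\mathcal O}(\sqrt{d^2H^4/(KP)}+d^2H^3/K)$ in dimension $d$ and horizon $H$. This improves the bound that Cisneros-Velarde et al. obtained by synchronizing after every episode. We also prove that every protocol with fewer than about $H/\log(dKP)$ synchronizations has suboptimality $\Omega(\min\{H,d^2H^2/K\})$. For such protocols, our bound is therefore optimal in $d$, $K$ and $P$, up to logarithmic factors.

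## 1 Introduction

In parallel RL, $P$ agents interact with independent copies of an environment for $K$ episodes each. Cisneros-Velarde et al. (2023) showed that these agents need not follow different policies. Their algorithm RF-POLSVI gives one policy to all agents and solves reward-free RL in linear MDPs and MGs with suboptimality

$$
\underbrace{\tilde{\mathcal O}\Big(\sqrt{\tfrac{d^3H^6}{KP}}\Big)}_{\text{Base term}}+\underbrace{\tilde{\mathcal O}\Big(\tfrac{d^2H^3}{K}\Big)}_{\text{Overhead term}}. \tag{1.1}
$$

The common policy is recomputed from everyone's data after every episode. Other algorithms synchronize less often, but they still pass what one agent has found to the others while exploration is under way.

In online RL this is unavoidable, since an isolated agent's regret cannot benefit from the others. Reward-free RL asks only for a good final dataset. This suggests our central question: *do parallel agents need to communicate at all while they explore, and what do they lose if they do not?*

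Independent agents may all overlook the same part of the environment. Indeed, independent copies of RF-POLSVI can have error of order $1/\sqrt K$ however many copies are run (Appendix A). We show that suitably designed isolated agents nevertheless do *better* than (1.1). We also show that an overhead of order $d^2/K$, which (1.1) pays despite constant communication, is the true cost of not communicating, up to factors of $H$.

Section 2 describes the model. Section 3 identifies the property of one agent's data that makes pooling work. Section 4 gives two algorithms with this property, and the lower bound. All proofs are in the appendices.

**Contributions**

- We give an exploration algorithm that attains $\tilde{\mathcal O}(\sqrt{d^2H^4/(KP)}+d^2H^3/K)$ in linear MDPs and MGs with no communication. The agents run identical code and do not know $P$. This algorithm is not computationally efficient. A second, polynomial-time algorithm has the same base term and overhead $\tilde{\mathcal O}(d^4H^3/K)$.

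- We prove an overhead of $\Omega(\min\{H,d^2H^2/K\})$ for all protocols with $R$ synchronizations, whenever $(R+1)\log(dKP)$ is at most a small multiple of $H$. The agents may be heterogeneous, share randomness and know the reward. Our upper bound is within a factor $\tilde{\mathcal O}(H)$ of optimal for every such $R$.

- Ignoring factors of $H$ and logarithms, isolated agents thus achieve a speedup of $\min\{P,1/\epsilon\}$ at accuracy $\epsilon$. With polynomially many agents, a larger speedup requires nearly $H$ synchronizations.

### 1.1 Related Works

**Reward-free RL.** The setting is due to Jin et al. (2020a). For linear MDPs, Wang et al. (2020) use $\tilde{\mathcal O}(d^3H^6/\epsilon^2)$ episodes, and Wagenmaker et al. (2022) use $\tilde{\mathcal O}(d^2H^5/\epsilon^2+d^{9/2}H^6/\epsilon)$. Hu et al. (2023) obtain the leading term $d^2H^4/\epsilon^2$ by weighted regression, an approach that Zhang et al. (2024) take with general function classes. These algorithms are sequential.

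**Cooperative and Federated RL.** Dubey and Pentland (2021) and Liang et al. (2026) reduce communication in online linear MDPs by synchronizing only when a covariance determinant has grown. Their agents still synchronize repeatedly.

**Deployment Efficient RL.** With polynomially many samples, about $H$ deployments are necessary (Huang et al., 2022) and sufficient (Qiao and Wang, 2023; Zhang et al., 2025). Barnea et al. (2026) find a similar threshold for tabular multi-agent exploration. In these models nothing is learned during a deployment. Our agents learn from their own episodes between synchronizations, so those lower bounds do not apply to them.

**Collaborative Bandits.** Hillel et al. (2013) and Tao et al. (2019) study best-arm identification under the communication model that we use. In a bandit, every agent can sample every arm immediately. In an MDP, an agent must first learn to reach what it wants to sample, and this causes our overhead.

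**Borrowed Techniques.** Our regression weights are those of He et al. (2022), and Lemma B.3 is a variant of an inequality of Zhao et al. (2023). Exploration bonuses that decay at a fast rate appear in Ménard et al. (2021). Algorithm 3 combines global optimism (Zanette et al., 2020a; Jin et al., 2021), pseudo-rewards given by a single vector (Zanette et al., 2020b), and a logarithmic loss (Foster and Krishnamurthy, 2021). The product supermartingale in Lemma F.2 comes from the literature on direct product theorems (see Drucker, 2012).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $\|v\|_A=\sqrt{v^\top Av}$. The operator $\Pi_{[0,a]}$ clips to $[0,a]$, and $\mathbb I[\cdot]$ is an indicator. The symbols $C$ and $\mathcal O$ stand for absolute constants, and $\tilde{\mathcal O}$ also hides logarithms. For a confidence level $\delta\in(0,1)$, set

$$\iota=\log(dKH/\delta),\qquad \iota_P=\log(dKHP/\delta),\qquad \alpha=\sqrt{d/K}.$$

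## 2 Preliminaries

**Linear MDP.** There is a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H\ge2$ and an initial state $s_0$. A known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, with $d\ge2$, satisfies $\|\phi\|\le1$. The transition at step $h$ is $\langle\phi(x,a),\mu_h(\cdot)\rangle$, where $\mu_h$ is an unknown vector measure of total variation at most $\sqrt d$ (Jin et al., 2020b). For bounded $V$, the expected next value is therefore

$$\mathbb P_hV=\langle\phi,w_h[V]\rangle,\qquad w_h[V]:=\int V\,d\mu_h,\qquad \|w_h[V]\|\le\sqrt d\,\sup|V|.$$

A reward is *admissible* if $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ with $\|\theta_h\|\le\sqrt d$. A policy is a sequence of maps $\pi_h:\mathcal S\to\Delta(\mathcal A)$, with value functions $V_h^\pi$ and $Q_h^\pi$. Under $\mathbb E_\pi$, a function with index $h$ is evaluated at $(x_h,a_h)$, and $\phi_h=\phi(x_h,a_h)$. We measure performance by

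$$\mathrm{SubOpt}(\pi;r)=\max_{\pi'}V_1^{\pi'}(s_0;r)-V_1^\pi(s_0;r).$$

**Linear MG.** Here an action is a pair $(a,b)$, with $a$ chosen by a maximizing player and $b$ by a minimizing player. The performance metric is

$$\mathrm{SubOpt}(\pi,\nu;r)=\max_{\pi'}V_1^{\pi',\nu}(s_0;r)-\min_{\nu'}V_1^{\pi,\nu'}(s_0;r).$$

An MDP is an MG in which the second player has one action.

**Parallelism with $R$ Synchronizations.** Each of $P$ agents plays $K$ episodes in its own copy of the environment. The episodes are divided into at most $R+1$ consecutive phases, and all data are shared between phases. Within a phase, an agent's actions may depend on a common random seed, the data shared so far, and its own observations. The decision to end a phase may depend on the seed and on all agents' data.

After episode $K$, a server receives all trajectories and plans for a given reward. RF-POLSVI has $R=K-1$. Our algorithms have $R=0$.

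## 3 Warm Up: Pooling Independent Datasets

For one agent, write $\phi_h^k=\phi(x_h^k,a_h^k)$ and

$$\Lambda_h^k=\alpha^2I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad \Lambda_h=\Lambda_h^{K+1}.$$

Agent $p$'s final matrix is denoted $\Lambda_h^{(p)}$.

**Definition (Cover).** An agent's dataset is an *$(\eta,\rho)$-cover* if, for every policy $\pi$, every $t\ge0$, and all vectors $\xi_1,\dots,\xi_H$ with $\|\xi_h\|_{\Lambda_h}\le t$,

$$\mathbb E_\pi\Big[\min\Big\{1,\sum_{h=1}^H|\langle\phi_h,\xi_h\rangle|\Big\}\Big]\le\eta t+\rho. \tag{3.1}$$

Roughly, $\rho$ is the probability with which a policy can escape the data, and $\eta$ is the uncertainty where it does not escape. If the left side of (3.1) is at most $\rho$ for one radius $t=\kappa$, then rescaling the $\xi_h$ shows that the dataset is a $(\rho/\kappa,\rho)$-cover.

The server runs least-squares value iteration (LSVI) on the pooled data, with no bonus.

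> **Algorithm 1: Pooled LSVI (planning phase)**
>
> Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. $\bar\Lambda_h\leftarrow\sum_p\Lambda_h^{(p)}$ and $\hat w_h\leftarrow\bar\Lambda_h^{-1}\sum_{p,k}\phi_h^{k,p}\,\hat V_{h+1}(x_{h+1}^{k,p})$.
> 2. $\hat Q_h\leftarrow\Pi_{[0,H-h+1]}[r_h+\langle\phi,\hat w_h\rangle]$.
> 3. $\hat V_h\leftarrow\max_a\hat Q_h(\cdot,a)$, and $\pi_h$ is greedy for $\hat Q_h$.

**Theorem 3.1 (Performance of pooling).** *Suppose that the agents explore independently, and that each dataset is an $(\eta,\rho)$-cover with probability at least $1-\delta$. Then, with probability at least $1-5\delta$, for all admissible rewards simultaneously,*

$$\mathrm{SubOpt}(\pi;r)\le CH\log H\,\Big(\eta\sqrt{\frac{d\iota_P}{P}}+\frac{\eta d}{\sqrt K}+\rho\Big).$$

**Where the Speedup Comes From.** The regression error $e_h$ satisfies $\|e_h\|^2_{\bar\Lambda_h}=\sum_p\|e_h\|^2_{\Lambda_h^{(p)}}$. Apart from the ridge bias, this sum grows only logarithmically with $P$. A typical agent's share of it is a fraction $1/P$, and we apply (3.1) to that agent.

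**What Pooling Cannot Repair.** The term $\rho$ does not shrink with $P$. A sequential learner can tolerate $\rho\approx1/\sqrt K$, because its statistical error is already that large. An agent whose data will be pooled needs $\rho\approx1/K$.

## 4 Reward-Free Exploration in Isolation

### 4.1 Markov Decision Processes

Our first algorithm is optimistic LSVI with two main changes. It down-weights unfamiliar samples, and it uses a bonus multiplier $\beta$ that decays like $1/\sqrt K$.

> **Algorithm 2: Solo Weighted LSVI (exploration phase, run by each agent)**
>
> Set $\Sigma_h^1=\alpha^2I$ for all $h$. For $k=1,\dots,K$:
>
> 1. Set $V_{H+1}^k=0$. For $h=H,\dots,1$:
>    - $w_h^k\leftarrow(\Sigma_h^k)^{-1}\sum_{\tau<k}\omega_h^\tau\phi_h^\tau V_{h+1}^k(x_{h+1}^\tau)$ and $u_h^k\leftarrow\beta\|\phi\|_{(\Sigma_h^k)^{-1}}$.
>    - $Q_h^k\leftarrow\Pi_{[0,1]}[\langle\phi,w_h^k\rangle+2u_h^k]$ and $V_h^k\leftarrow\max_aQ_h^k(\cdot,a)$.
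> 2. Play the greedy policy $\pi^k$ for one episode.
> 3. For each $h$, set $\omega_h^k\leftarrow\min\{1,\alpha/\|\phi_h^k\|_{(\Sigma_h^k)^{-1}}\}$ and $\Sigma_h^{k+1}\leftarrow\Sigma_h^k+\omega_h^k\phi_h^k(\phi_h^k)^\top$.

**Theorem 4.1 (Performance of Algorithm 2).** *Let $\beta=c_\beta d^3H\iota^2\alpha$ for a large enough absolute constant $c_\beta$. Algorithm 2 runs in time polynomial in $d,H,K,|\mathcal A|$. With probability at least $1-\delta$, it produces a cover with*

$$\eta=\mathcal O\big(H\iota\sqrt{d/K}\big),\qquad\rho=\mathcal O(d^4H^2\iota^3/K).$$

*Consequently, with probability at least $1-5\delta$, for all admissible rewards,*

$$\mathrm{SubOpt}(\pi;r)\le\underbrace{\tilde{\mathcal O}\Big(\sqrt{\tfrac{d^2H^4}{KP}}\Big)}_{\text{Base term}}+\underbrace{\tilde{\mathcal O}\Big(\tfrac{d^4H^3}{K}\Big)}_{\text{Overhead term}}.$$

To reach $d^2$ in the overhead, we search directly for vectors $\xi_h$ that violate (3.1). Let $\mathcal W$ be the set of $w$ such that $\|w\|\le\sqrt d$ and $\langle\phi,w\rangle\in[0,1]$ everywhere. A *candidate* $f=(w_h,\xi_h)_{h\in[H]}$, with $w_h\in\mathcal W$, defines

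$$Q_h^f=\min\{1,|\langle\phi,\xi_h\rangle|+\langle\phi,w_h\rangle\},\qquad V_h^f=\max_aQ_h^f(\cdot,a),\qquad V^f_{H+1}=0.$$

We test candidates with the Poisson loss $\ell(g,y)=g-y\log g$, setting

$$\mathcal L_h^k(w;V)=\sum_{\tau<k}\ell\Big(\langle\phi_h^\tau,w\rangle+\tfrac1K,\ V(x_{h+1}^\tau)+\tfrac1K\Big).$$

> **Algorithm 3: Solo Global Optimism (exploration phase, run by each agent)**
>
> For $k=1,\dots,K$:
>
> 1. Choose $f^k$ to maximize $V_1^f(s_0)$ among the candidates that satisfy, for every $h$,
> $$\|\xi_h\|_{\Lambda_h^k}\le\kappa,\qquad\mathcal L_h^k(w_h;V_{h+1}^f)\le\min_{w\in\mathcal W}\mathcal L_h^k(w;V_{h+1}^f)+\gamma.$$
> 2. Play the greedy policy $\pi^k$ of $f^k$ for one episode.

The feasible set is compact. It is nonempty, because one can take $\xi=0$ and choose minimizers backwards in $h$.

**Theorem 4.2 (Performance of Algorithm 3).** *Let $\kappa=dH\iota^2\alpha$ and $\gamma=c_\gamma d\iota$ for a large enough absolute constant $c_\gamma$. With probability at least $1-\delta$, Algorithm 3 produces a cover with*

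$$\eta=\mathcal O\big(H\iota\sqrt{d/K}\big),\qquad\rho=\mathcal O(d^2H^2\iota^3/K).$$

*Consequently, with probability at least $1-5\delta$, for all admissible rewards,*

$$\mathrm{SubOpt}(\pi;r)\le\underbrace{\tilde{\mathcal O}\Big(\sqrt{\tfrac{d^2H^4}{KP}}\Big)}_{\text{Base term}}+\underbrace{\tilde{\mathcal O}\Big(\tfrac{d^2H^3}{K}\Big)}_{\text{Overhead term}}. \tag{4.1}$$

Up to logarithms, the base term in (4.1) is smaller than that of (1.1) by a factor $\sqrt d\,H$, and the overhead is the same.

### 4.2 Zero-Sum Markov Games

In an MG, each agent explores with the pair $(a,b)$ treated as one action. In line 3 of Algorithm 1, the server takes $(\pi_h(x),\nu_h(x))$ to be a Nash equilibrium of the matrix game $\hat Q_h(x,\cdot,\cdot)$, and $\hat V_h(x)$ to be its value.

**Theorem 4.3 (Performance in Markov games).** *With these changes, Theorems 3.1, 4.1 and 4.2 hold in linear MGs with $\mathrm{SubOpt}(\pi,\nu;r)$ in place of $\mathrm{SubOpt}(\pi;r)$.*

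### 4.3 Lower Bound under Limited Communication

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $d\ge6$ and $(R+1)\log(dKP)\le cH$. For every protocol with $R$ synchronizations, there is a two-state, $d$-dimensional linear MDP on which, with probability at least $1/3$,*

$$\mathrm{SubOpt}(\pi;r)\ge c\min\Big\{H,\frac{d^2H^2}{K}\Big\}.$$

*The reward $r$ is fixed and may be revealed before exploration.*

The instance places about $H/2$ locks behind a gate that rarely opens. Learning one lock costs an agent about $d^2$ failed episodes. The agents could divide this work, but an agent cannot reach a deep lock unless it can open the earlier ones itself. Luck and a synchronization together save only logarithmically many locks per phase.

**Near-Minimax Optimality.** A sequential learner with $KP$ episodes can simulate any protocol. For $N\ge d^2$, Wagenmaker et al. (2022, Corollary 1) show that every learner with $N$ episodes has error $\Omega(dH/\sqrt N)$ with probability at least $1/10$ on some linear MDP. Hence, when $KP\ge d^2$ and the conditions of Theorem 4.4 hold, every protocol has worst-case error

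$$\Omega\Big(\frac{dH}{\sqrt{KP}}+\min\Big\{H,\frac{d^2H^2}{K}\Big\}\Big)$$

with constant probability. The bound (4.1), capped at $H$, exceeds this by at most a factor $\tilde{\mathcal O}(H)$. In this regime, ignoring factors of $H$ and logarithms, the number of episodes needed per agent is

$$K\asymp\frac{d^2}{P\epsilon^2}+\frac{d^2}{\epsilon}.$$

**Comparison to Zhang et al. (2025).** Their algorithm uses at most $H$ deployments and polynomially many trajectories. Assigning one trajectory per deployment to each agent gives a protocol with $K=H$ and $R=H-1$, whose error decays polynomially in $P$. So $H-1$ synchronizations remove the overhead, and the range of $R$ in Theorem 4.4 is the best possible up to the logarithmic factor.

**Comparison to Wagenmaker et al. (2022).** Their CoverTraj procedure is the closest precursor of our covers. Its cost is already linear, rather than quadratic, in the inverse visitation probability. They do not consider pooling. With $P=1$, Algorithm 2 needs $\tilde{\mathcal O}(d^2H^4/\epsilon^2+d^4H^3/\epsilon)$ episodes, which improves both terms of their bound. Algorithm 3 needs $\tilde{\mathcal O}(d^2H^4/\epsilon^2)$ episodes for every $\epsilon\le H$. This is the leading term of Hu et al. (2023) with no lower-order term.

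## 5 Conclusion

Reward-free exploration in linear MDPs and MGs can be sped up linearly by agents who never communicate while exploring. The speedup stops at an error of order $d^2/K$, and with polynomially many agents nearly $H$ synchronizations are needed to go below it.

Three questions remain. Can the factor $H$ between our bounds be closed? Can a polynomial-time algorithm reach $d^2$ in the overhead? Our hard instance has $2^{d-2}$ actions; is the overhead smaller when there are few actions?

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- P. Cisneros-Velarde, B. Lyu, S. Koyejo, M. Kolar. One policy is enough: Parallel exploration with a single policy is near-optimal for reward-free reinforcement learning. *AISTATS*, 2023. arXiv:2205.15891.
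- A. Drucker. Improved direct product theorems for randomized query complexity. *Computational Complexity*, 2012.
- A. Dubey, A. Pentland. Provably efficient cooperative multi-agent reinforcement learning with function approximation. arXiv:2103.04972, 2021.
- D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. *NeurIPS*, 2013.
- P. Hu, Y. Chen, L. Huang. Towards minimax optimal reward-free reinforcement learning in linear MDPs. *ICLR*, 2023.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.
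- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020a.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020b.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
- P. Ménard, O. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. *ICLR*, 2023.
- C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019.
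- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
- R. Wang, S. Du, L. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020a.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. *NeurIPS*, 2020b.
- J. Zhang, W. Zhang, D. Zhou, Q. Gu. Uncertainty-aware reward-free exploration with general function approximation. *ICML*, 2024.
- Z. Zhang, Y. Chen, J. Lee, S. Du, L. Yang, R. Wang. Deployment efficient reward-free exploration with linear function approximation. *NeurIPS*, 2025.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*, 2023.

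## A Why Pooling Is Not Automatic

Run by one agent, RF-POLSVI computes a ridge estimate $w$ with Gram matrix $\Lambda=I+\sum\phi\phi^\top$. It plays the action that maximizes

$$\min\big\{\langle\phi,w\rangle+(1+1/H)\min\{\beta\|\phi\|_{\Lambda^{-1}},H\},\ H\big\}.$$

Suppose that ties go to the lowest index.

Take $H=2$, $d=5$, states $s_0,s_1,s_2$, and three actions. Let $\mathbf e_i$ be the standard basis and $t=1/(2\sqrt K)$. The features at $s_0$ are $\mathbf e_1$, $\mathbf e_2$ and $(\mathbf e_1+\mathbf e_2)/2+t\mathbf e_3$. At $s_i$, for $i=1,2$, every action has feature $\mathbf e_i$. For an unknown sign, let $\mu_h(s_1)=\mathbf e_1\pm\mathbf e_3/2$, $\mu_h(s_2)=\mathbf e_2\mp\mathbf e_3/2$ and $\mu_h(s_0)=0$.

Suppose that action 3 has not yet been played at step 1. Then $w_1,w_2\ge0$ and $w_3=0$, so the inner minimum can be dropped. The first two actions have $\Lambda^{-1}$-norms $c_1,c_2\ge K^{-1/2}$. The third has squared norm

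$$(c_1^2+c_2^2)/4+t^2\le\big((c_1+c_2)/2\big)^2.$$

Its unclipped score is thus at most the average of the other two. By induction it is never played, and no agent's data depend on the sign.

For the reward with $\theta_1=\mathbf e_2$ and $\theta_2=\mathbf e_1$, the three actions have values $1$, $1$ and $1\pm t/2$. For one of the two signs, any planner therefore has expected suboptimality at least $1/(8\sqrt K)$, for every $P$.

## B Useful Technical Results

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$.

**Lemma B.1 (Truncated Bellman inequalities).** *Let $\pi$ be a policy and $M>0$. Let $F_h(x)$, $G_h(x,a)$, $g_h(x,a)$ and $q_h(x,a)\ge0$ be bounded functions, with $F_{H+1}=0$.*

*(a) Suppose that $F_h(x)\le\mathbb E_{a\sim\pi_h(x)}G_h(x,a)$ and $G_h\le\min\{M,q_h+g_h+\mathbb P_hF_{h+1}\}$ for all $h$. Let $\sigma$ be the first $h$ with $q_1+\dots+q_h>M$, or $H+1$ if there is none. Then*

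$$F_1(s_0)\le2\,\mathbb E_\pi\min\Big\{M,\sum_hq_h\Big\}+\sum_h\mathbb E_\pi\big[\mathbb I[\sigma>h]\,g_h\big].$$

*The analogous bound holds from any starting state and step.*

*(b) If $F_h=\max_aG_h(\cdot,a)$ and $G_h\ge\min\{M,q_h+\mathbb P_hF_{h+1}\}$ for all $h$, then $F_1(s_0)\ge\mathbb E_\pi\min\{M,\sum_hq_h\}$.*

*Proof.* (a) The event $\{\sigma\ge h\}$ is determined before $a_h$ is drawn, and $\{\sigma>h\}$ before $x_{h+1}$ is drawn. Hence

$$\mathbb E_\pi\big[\mathbb I[\sigma\ge h]F_h\big]\le M\Pr(\sigma=h)+\mathbb E_\pi\big[\mathbb I[\sigma>h](q_h+g_h+F_{h+1})\big].$$

Sum over $h$. Each of $M\,\mathbb I[\sigma\le H]$ and $\sum_{h<\sigma}q_h$ is at most $\min\{M,\sum_hq_h\}$.

(b) Use backward induction and Jensen's inequality for the concave function $\min\{M,\cdot\}$. ∎

For vectors $z_1,\dots,z_K$ of norm at most one, define the *weighted design*

$$\Sigma_1=\alpha^2I,\qquad n_k=\|z_k\|_{\Sigma_k^{-1}},\qquad\omega_k=\min\{1,\alpha/n_k\},\qquad\Sigma_{k+1}=\Sigma_k+\omega_kz_kz_k^\top.$$

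Since the matrices increase,

$$\omega_\tau\|z_\tau\|_{\Sigma_k^{-1}}\le\alpha\qquad\text{for all }\tau\le k. \tag{B.1}$$

**Lemma B.2 (Potential bound).** *We have $\sum_kn_k\le5\iota\alpha K$. The same bound holds if all weights are replaced by one.*

*Proof.* Since $n_k\le1/\alpha$, we have $\omega_kn_k^2\le\alpha n_k\le1$. Using $u\le2\log(1+u)$ on $[0,1]$, and bounding the determinant by the trace,

$$\sum_k\omega_kn_k^2\le2\log\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le2d\log\Big(1+\frac{K^2}{d^2}\Big)\le4d\iota.$$

For each $k$, either $n_k\le\alpha$ or $n_k=\omega_kn_k^2/\alpha$. Thus $\sum_kn_k\le\alpha K+4d\iota/\alpha\le5\iota\alpha K$. Replacing the weights by one only increases the matrices. ∎

**Lemma B.3 (Concentration for small targets).** *Let $z_k$ be predictable, and let $y_k\in[0,1]$ be adapted with conditional mean $m_k$. Put $S_k=\sum_{\tau\le k}\omega_\tau z_\tau(y_\tau-m_\tau)$ and fix $\vartheta\in(0,1/7]$. With probability at least $1-\delta'$, for all $k$,*

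$$\|S_k\|_{\Sigma_{k+1}^{-1}}\le\alpha\Big(\frac{1+\log(1/\delta')}{\vartheta}+3\vartheta\sum_{\tau\le k}y_\tau\Big).$$

*Proof.* Let $\varepsilon_k=y_k-m_k$ and $\Psi_k=\big(1+(\vartheta/\alpha)^2\|S_k\|^2_{\Sigma_{k+1}^{-1}}\big)^{1/2}$. The function $\sqrt{1+\|v\|^2}$ has gradient of norm at most one and Hessian at most $I$. Replace $\Sigma_{k+1}^{-1}$ by the larger matrix $\Sigma_k^{-1}$, expand at $v=(\vartheta/\alpha)\Sigma_k^{-1/2}S_{k-1}$, and use (B.1). This gives

$$\Psi_k-\Psi_{k-1}\le\vartheta c_k\varepsilon_k+\vartheta^2\varepsilon_k^2/2$$

for a predictable $c_k\in[-1,1]$.

Let $Z=\vartheta c_k\varepsilon_k+\vartheta^2\varepsilon_k^2/2-3\vartheta^2y_k$, and note that $Z\le1$. Conditionally on the past, $\mathbb E\varepsilon_k^4\le\mathbb E\varepsilon_k^2\le\mathbb Ey_k^2\le m_k$. Therefore

$$\mathbb EZ\le-\tfrac52\vartheta^2m_k,\qquad\mathbb EZ^2\le\big(\vartheta+\tfrac72\vartheta^2\big)^2m_k\le\tfrac94\vartheta^2m_k.$$

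As $e^Z\le1+Z+Z^2$, we get $\mathbb Ee^Z\le1$. So $\exp(\Psi_k-1-3\vartheta^2\sum_{\tau\le k}y_\tau)$ is a supermartingale, and Ville's inequality applies. ∎

**Lemma B.4 (Conditional means).** *Let $U_k\in[0,1]$ be adapted, with conditional means $\bar U_k$. With probability at least $1-\delta'$, for all $k$,*

$$\sum_{\tau\le k}\bar U_\tau\le2\sum_{\tau\le k}U_\tau+2\log(1/\delta').$$

*Proof.* Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{\tau\le k}(\bar U_\tau/2-U_\tau)$ is a supermartingale. ∎

## C Proof of Theorems 3.1 and 4.3

We prove Theorem 3.1 for MGs, which include MDPs. Theorem 4.3 then follows, because the cover statements in Theorems 4.1 and 4.2 concern only the MDP over joint actions. Let $e_h=\hat w_h-w_h[\hat V_{h+1}]$.

**Regression error.** We have $\|\hat w_h\|\le K^2H$. So, for every admissible reward, $\hat V_h(x)$ is the value of the matrix game $\Pi_{[0,H-h+1]}\langle\phi(x,\cdot,\cdot),v\rangle$ for some $\|v\|\le\sqrt d+K^2H$. This value is 1-Lipschitz in $v$. These functions therefore have a $(KP)^{-1/2}$-net in the supremum norm of log-size $\mathcal O(d\iota_P)$.

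Order the samples agent by agent. For a fixed $V$ with range $[0,H]$, put

$$S(V)=\sum_{p,k}\phi_h^{k,p}\big(V(x_{h+1}^{k,p})-\langle\phi_h^{k,p},w_h[V]\rangle\big).$$

The noise is conditionally $H/2$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta'$,

$$\|S(V)\|^2_{\bar\Lambda_h^{-1}}\le\frac{H^2}{2}\Big(\frac12\log\frac{\det\bar\Lambda_h}{\det(P\alpha^2I)}+\log\frac1{\delta'}\Big).$$

The determinant ratio is at most $(1+K^2/d^2)^d$. Take a union bound over $h$ and the net. Passing from the net to the whole class adds at most $2$ to the norm, since $\|\sum_i\phi_iy_i\|_{\bar\Lambda_h^{-1}}\le\|y\|_2$.

Now $e_h=\bar\Lambda_h^{-1}\big(S(\hat V_{h+1})-P\alpha^2w_h[\hat V_{h+1}]\big)$. Thus, with probability at least $1-\delta$, for all steps and all admissible rewards,

$$\frac{2\|e_h\|_{\bar\Lambda_h}}{\sqrt P}\le Ht,\qquad t:=C\Big(\sqrt{\frac{d\iota_P}{P}}+\frac d{\sqrt K}\Big). \tag{C.1}$$

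**Choosing agents.** By Markov's inequality, with probability at least $1-4\delta$, at least $3P/4$ of the datasets are covers. Assume this and (C.1), and fix a reward.

Call agent $p$ *good for $h$* if its dataset is a cover and $\|e_h\|_{\Lambda_h^{(p)}}\le Ht$. The squares of these norms sum to $\|e_h\|^2_{\bar\Lambda_h}$, so at most $P/4$ agents violate the second condition. Hence at least half of the agents are good for each $h$.

By averaging, for any set of steps, some agent is good for at least half of them. Repeating this choice partitions $[H]$ into at most $1+\log_2H$ groups, each with one agent who is good for the whole group. Apply (3.1) to that agent, with $\xi_h=e_h/H$ in the group and $\xi_h=0$ elsewhere. Summing over the groups gives, for every pair of policies,

$$\mathbb E\min\Big\{H,\sum_h|\langle\phi_h,e_h\rangle|\Big\}\le E:=H(1+\log_2H)(\eta t+\rho).$$

**Suboptimality.** The function $r_h+\mathbb P_h\hat V_{h+1}$ takes values in $[0,H-h+1]$. So

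$$|\hat Q_h-r_h-\mathbb P_h\hat V_{h+1}|\le q_h:=|\langle\phi,e_h\rangle|.$$

Fix any $\pi'$. The equilibrium property gives $\mathbb E_{\pi'_h(x),\nu_h(x)}\hat Q_h(x,\cdot,\cdot)\le\hat V_h(x)$. Lemma B.1(a) therefore applies to the pair $(\pi',\nu)$, with

$$M=H,\qquad g=0,\qquad F_h=V_h^{\pi',\nu}-\hat V_h,\qquad G_h=Q_h^{\pi',\nu}-\hat Q_h.$$

It yields $V_1^{\pi',\nu}(s_0)-\hat V_1(s_0)\le2E$. Symmetrically, $\hat V_1(s_0)-V_1^{\pi,\nu'}(s_0)\le2E$ for every $\nu'$. The suboptimality is thus at most $4E$. ∎

## D Proof of Theorem 4.1

Write $\beta=B\alpha$, with $B=c_\beta d^3H\iota^2$, and put $\Gamma=72BdH\iota$. We prove that the left side of (3.1) is at most $\Gamma/K$ at radius $\beta$. This gives $\rho=\Gamma/K$ and $\eta=\rho/\beta=72H\iota\alpha$, and Theorem 3.1 then gives the suboptimality bound. We may assume $B\le K$, since otherwise $\Gamma/K\ge1$.

**Two events.** Every $V_h^k$ has the form $\max_a\Pi_{[0,1]}[\langle\phi,w\rangle+\|A\phi\|]$, with $\|w\|\le K^2$ and $\|A\|_F\le2K\sqrt d$. This class has a $1/K$-net of log-size $\mathcal O(d^2\iota)$, where the constant does not depend on $c_\beta$.

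Apply Lemma B.3 to each step and each element of the net, with $\vartheta=1/(1296\,dH\iota)$. By (B.1), passing from the net to the whole class costs at most $3\alpha$. The ridge bias is at most $\alpha\sqrt d$. So, with probability at least $1-\delta/2$, for all $k,h$,

$$\big\|w_h^k-w_h[V_{h+1}^k]\big\|_{\Sigma_h^k}\le\alpha\Big(Cd^3H\iota^2+3\vartheta\sum_{\tau<k}V_{h+1}^k(x_{h+1}^\tau)\Big). \tag{D.1}$$

Next, let $U_h^k=\min\{1,\sum_{j\ge h}u_j^k(x_j^k,a_j^k)\}$. Let $\bar U_h^k$ be its conditional mean given the history up to $x_h^k$. By Lemma B.2, $\sum_kU_h^k\le5\beta H\iota\alpha K=5BdH\iota$. By Lemma B.4, with probability at least $1-\delta/2$,

$$\sum_{k\le K}\bar U_h^k\le10BdH\iota+2\iota\le\Gamma/6\qquad\text{for all }h. \tag{D.2}$$

Assume (D.1) and (D.2).

**The small bonus suffices.** We claim that, for all $k,h$,

$$\big\|w_h^k-w_h[V_{h+1}^k]\big\|_{\Sigma_h^k}\le\beta. \tag{D.3}$$

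Wherever (D.3) holds, the Cauchy–Schwarz inequality gives

$$\min\{1,u_h^k+\mathbb P_hV_{h+1}^k\}\le Q_h^k\le\min\{1,3u_h^k+\mathbb P_hV_{h+1}^k\}. \tag{D.4}$$

We induct forwards in $k$ and, within each episode, backwards in $h$. Suppose that (D.3) holds in all episodes $\tau<k$, and at all steps $j>h$ of episode $k$.

First, $V_j^k\le3V_j^\tau$ for all $\tau<k$ and $j>h$. This is clear for $j=H+1$. If it holds at $j+1$, then (D.4) and $u_j^k\le u_j^\tau$ give

$$Q_j^k\le\min\{1,3u_j^\tau+3\mathbb P_jV_{j+1}^\tau\}\le3Q_j^\tau.$$

Second, for $\tau<k$ and every $j$, (D.4) and Lemma B.1(a), with $M=1$, $q=3u^\tau$ and $g=0$, give

$$V_j^\tau(x_j^\tau)\le6\bar U_j^\tau. \tag{D.5}$$

Together with (D.2), these two facts bound the sum in (D.1) by $3\Gamma$. Since $9\vartheta\Gamma=B/2$, the right side of (D.1) is at most $\alpha B$ once $c_\beta\ge2C$. This proves (D.3).

**The cover.** Let $\|\xi_h\|_{\Lambda_h}\le\beta$ for all $h$. Since $\Lambda_h\succeq\Sigma_h^k$, we have $|\langle\phi,\xi_h\rangle|\le u_h^k$ for every $k$. By (D.4) and Lemma B.1(b), the left side of (3.1) is at most $V_1^k(s_0)$ for every $k$. By (D.5) and (D.2), the average of these values is at most $\Gamma/K$.

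Finally, the algorithm evaluates $Q_h^k$ only at observed states, so its running time is polynomial. ∎

## E Proof of Theorem 4.2

Let $\mathcal V$ be the class of functions $\max_a\min\{1,|\langle\phi,\xi\rangle|+\langle\phi,w'\rangle\}$ with $w'\in\mathcal W$ and $\|\xi\|\le\kappa/\alpha=dH\iota^2$. It contains the value functions of every feasible candidate. Also, $w_h[V]\in\mathcal W$ for every $V\in\mathcal V$.

Given $h$, $V\in\mathcal V$ and $w\in\mathcal W$, define

$$g=\langle\phi,w\rangle+\tfrac1K,\qquad m=\mathbb P_hV+\tfrac1K,\qquad D_h^\tau(w,V)=\mathbb E_{\pi^\tau}\big[(\sqrt g-\sqrt m)^2(x_h,a_h)\big].$$

**Lemma E.1 (Concentration of the Poisson loss).** *If $c_\gamma$ is large enough, then with probability at least $1-\delta/2$, for all $k,h,V,w$,*

$$\tfrac12\sum_{\tau<k}D_h^\tau(w,V)\le\mathcal L_h^k(w;V)-\mathcal L_h^k(w_h[V];V)+\gamma.$$

*Proof.* Fix $h,V,w$. Given $(x_h^\tau,a_h^\tau)$, the target $y=V(x_{h+1}^\tau)+1/K$ lies in $[0,2]$ and has mean $m$. Let $\Delta_\tau=\ell(g,y)-\ell(m,y)$ and $s=\sqrt{g/m}$. Convexity gives $s^{y/2}\le1+(s-1)y/2$, so

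$$\mathbb Ee^{-\Delta_\tau/4}=e^{-(g-m)/4}\,\mathbb Es^{y/2}\le e^{-(g-m)/4+(s-1)m/2}=e^{-(\sqrt g-\sqrt m)^2/4}.$$

Now average over $(x_h^\tau,a_h^\tau)$, using $e^{-u}\le1-u/2$ on $[0,1]$. This shows that $\exp\sum_\tau(D_h^\tau/8-\Delta_\tau/4)$ is a supermartingale. So the claimed inequality holds for all $k$ with probability at least $1-\delta'$, with $4\log(1/\delta')$ in place of $\gamma$.

All of $g,m,y$ lie in $[1/K,2]$. Each summand on either side is therefore $\mathcal O(K)$-Lipschitz in the $3d$ parameters $(w,w',\xi)$. A union bound over $h$ and a $K^{-2}$-net, which has log-size $\mathcal O(d\iota)$, completes the proof. ∎

Assume this event. Write $V_h^k,w_h^k,\xi_h^k$ for the components of $f^k$, and set

$$v_k=V_1^k(s_0),\qquad v=\min_kv_k,\qquad e_h^k=w_h^k-w_h[V_{h+1}^k].$$

**Optimism.** Let $\|\xi_h\|_{\Lambda_h}\le\kappa$ for all $h$. Define a candidate backwards by $w_h=w_h[V_{h+1}^f]$. It is feasible in every episode, by Lemma E.1 and because $\Lambda_h^k\preceq\Lambda_h$. By Lemma B.1(b), the left side of (3.1) at radius $\kappa$ is thus at most $v$.

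It remains to show that $v=\mathcal O(d^2H^2\iota^3/K)$. We may assume $v\ge1/K$.

**Errors under earlier policies.** Fix $k$ and write $D_h^\tau=D_h^\tau(w_h^k,V_{h+1}^k)$. Feasibility and Lemma E.1 give

$$\sum_{\tau<k}D_h^\tau\le4\gamma\qquad\text{for all }h. \tag{E.1}$$

Fix $\tau<k$. Let $g_h,m_h$ be the functions $g,m$ for the pair $(w_h^k,V_{h+1}^k)$, and put $s_h=(\mathbb E_{\pi^\tau}g_h)^{1/2}$ and $s_h'=(\mathbb E_{\pi^\tau}m_h)^{1/2}$.

For every action, $\langle\phi(x,a),w_h^k\rangle\le V_h^k(x)$. Hence $s_1\le\sqrt{2v_k}$ and $s_{h+1}\le s_h'$. The triangle inequality in $L^2$ gives $s_h'\le s_h+\sqrt{D_h^\tau}$. So every $s_h$ and $s_h'$ is at most $\sqrt{2v_k}+\sum_j\sqrt{D_j^\tau}$.

Since $\langle\phi,e_h^k\rangle=(\sqrt{g_h}-\sqrt{m_h})(\sqrt{g_h}+\sqrt{m_h})$, the Cauchy–Schwarz inequality gives

$$\mathbb E_{\pi^\tau}|\langle\phi_h,e_h^k\rangle|\le\underbrace{2\sqrt{2v_kD_h^\tau}}_{a_\tau}+\underbrace{2\sum_{j=1}^H\sqrt{D_h^\tau D_j^\tau}}_{b_\tau}. \tag{E.2}$$

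By (E.1), $\sum_{\tau<k}a_\tau^2\le32\gamma v_k$ and $\sum_{\tau<k}b_\tau\le8H\gamma$.

**Error under the current policy.** Let $U_k=\min\{1,\sum_h|\langle\phi_h^k,\xi_h^k\rangle|\}$, and let $\bar U_k$ be its conditional mean before episode $k$. Apply Lemma B.1(a) to $f^k$ and $\pi^k$ with $M=1$, taking $|\langle\phi,\xi_h^k\rangle|$ and $\langle\phi,e_h^k\rangle$ as that lemma's $q_h$ and $g_h$. This gives

$$v_k\le2\bar U_k+\sum_h\langle\psi_h^k,e_h^k\rangle,\qquad\psi_h^k:=\mathbb E_{\pi^k}\big[\mathbb I[\sigma>h]\,\phi_h\big]. \tag{E.3}$$

For each $h$, let $(\Sigma_h^k,\omega_h^k)$ now denote the weighted design of the sequence $\psi_h^1,\dots,\psi_h^K$. Abbreviate $e=e_h^k$ and $\Sigma=\Sigma_h^k$. By (E.2), $|\langle\psi_h^\tau,e\rangle|\le a_\tau+b_\tau$ for $\tau<k$. Therefore

$$\|e\|_\Sigma^2\le\alpha^2\|e\|^2+\sum_{\tau<k}\omega_h^\tau|\langle\psi_h^\tau,e\rangle|(a_\tau+b_\tau)\le\|e\|_\Sigma\Big(\alpha\|e\|+\sqrt{\textstyle\sum_\tau a_\tau^2}+\alpha\sum_\tau b_\tau\Big).$$

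The last step uses Cauchy–Schwarz and $\omega_h^\tau\le1$ for the $a_\tau$, and (B.1) for the $b_\tau$. As $\|e\|\le2\sqrt d$ and $\gamma\ge d$, we obtain

$$\|e_h^k\|_{\Sigma_h^k}\le6\sqrt{\gamma v_k}+10\alpha H\gamma.$$

Insert this into (E.3) and multiply by $v/v_k\le1$. Since $v/\sqrt{v_k}\le\sqrt v$,

$$v\le2\bar U_k+\big(6\sqrt{\gamma v}+10\alpha H\gamma\big)\sum_h\|\psi_h^k\|_{(\Sigma_h^k)^{-1}}. \tag{E.4}$$

**Summation.** Feasibility gives $U_k\le\kappa\sum_h\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}$. By Lemmas B.2 and B.4, with probability at least $1-\delta/2$, we have $\sum_k\bar U_k\le10\kappa H\iota\alpha K+2\iota$. Averaging (E.4) over $k$ and using Lemma B.2 again,

$$v\le20\kappa H\iota\alpha+\frac{4\iota}K+30H\iota\alpha\sqrt{\gamma v}+50\alpha^2H^2\gamma\iota.$$

The third term is at most $v/2+450H^2\iota^2\alpha^2\gamma$. Substituting $\alpha$, $\kappa$ and $\gamma$ gives $v\le\rho:=Cd^2H^2\iota^3/K$. Then $\eta=\rho/\kappa=CH\iota\alpha$, and Theorem 3.1 gives (4.1). ∎

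## F Proof of Theorem 4.4

**The instance.** Let $m=d-2$, $\mathcal A=\{\pm1\}^m$, $\mathcal S=\{s_0,\bot\}$ and $L=\lfloor H/2\rfloor$. Taking $c$ small ensures $H\ge4$. The features are

$$\phi(s_0,a)=\Big(\tfrac1{\sqrt2},\tfrac a{\sqrt{2m}},0\Big),\qquad\phi(\bot,a)=(0,0,1).$$

- Step 1 is a *gate*, with $\mu_1(s_0)=(\sqrt2q,0,0)$ and $\mu_1(\bot)=(\sqrt2(1-q),0,1)$. The agent stays at $s_0$ with probability $q$, which is chosen below.
- For $i\in[L]$, step $i+1$ is a *lock* with key $z_i\in\{\pm1\}^m$, given by
$$\mu_{i+1}(s_0)=\Big(\tfrac1{\sqrt2},\tfrac{z_i}{\sqrt{2m}},0\Big),\qquad\mu_{i+1}(\bot)=\Big(\tfrac1{\sqrt2},-\tfrac{z_i}{\sqrt{2m}},1\Big).$$
An agent at $s_0$ *attempts* the lock. It succeeds, and stays at $s_0$, with probability $p(a,z_i)=\frac12+\frac{\langle a,z_i\rangle}{2m}$.
- The remaining $H-L-1\ge H/4$ steps are gates with $q=1$. They have $\theta_h=(\sqrt2,0,0)$, so they pay one at $s_0$. All earlier rewards are zero.

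The state $\bot$ is absorbing. Every $\mu_h$ has total variation at most $1+\sqrt2\le\sqrt d$, so this is a linear MDP. We draw the keys independently and uniformly.

Let $T=\lceil c_0m^2\rceil$ for a small absolute constant $c_0$. A sequence of attempts *cracks* a lock if, for some $t\le T$, it contains at least $t$ attempts and fewer than $t/8$ of the first $t$ fail.

**Lemma F.1 (One lock).** *If $c_0$ is small enough, every adaptive strategy cracks a lock with a uniform key with probability at most $13/14$.*

*Proof.* We may assume that the strategy is deterministic and makes exactly $T$ attempts. If $T=1$, the probability is $1/2$. Otherwise $m\ge c_0^{-1/2}$ and $T\le2c_0m^2$.

Let attempt $t$ succeed when $X_t\le p(a_t,z)$, for independent uniform variables $X_t\in[0,1]$. With the same $z$ and $X_t$, also run the strategy on a modified lock whose success probability is $p$ clipped to $[1/4,3/4]$. Let $\tilde Y$ be the outcomes of this run and $\tilde a_t$ its actions.

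Flipping one coordinate of $z$ changes the clipped probability by at most $1/m$. The KL divergence between the two corresponding laws of $\tilde Y$ is thus at most $16T/(3m^2)$. The coordinates $z(j)$ of $z$ are independent, so

$$I(z;\tilde Y)\le\sum_{j=1}^mI\big(z(j);\tilde Y\mid z(j'),\,j'\ne j\big)\le\frac{16T}{3m}\le11c_0m.$$

Let $\mathcal B$ be the event that $|\langle\tilde a_t,z\rangle|>m/2$ for some $t\le T$. If $z$ were independent of $\tilde Y$, Hoeffding's inequality would bound its probability by $2Te^{-m/8}$. The data-processing inequality therefore gives

$$\Pr(\mathcal B)\le\frac{11c_0m+\log2}{m/8-\log(2T)}\le\frac1{14}$$

when $c_0$ is small, since $m\ge c_0^{-1/2}$.

Outside $\mathcal B$ the two runs coincide, so the first $t$ attempts contain at most $J_t=\#\{s\le t:X_s\le3/4\}$ successes. The averages $J_t/t$ form a nonnegative reverse martingale with mean $3/4$. By Doob's inequality, $\Pr(\sup_tJ_t/t\ge7/8)\le6/7$. The lock is thus cracked with probability at most $6/7+1/14=13/14$. ∎

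**Lemma F.2 (One agent).** *Suppose that one agent faces $n$ consecutive locks with independent uniform keys. With probability at least $1-e^{-n/60}$, the following holds at the end of every episode. If the agent has attempted the first lock $N$ times and has passed the last lock at least once, then*

$$n\le320\,(N/T+\log T).$$

*Proof.* For a history $y$ of actions and outcomes at one lock, let $W(y)$ be the largest posterior probability, over all continuations, that the lock is cracked. Then $W(\emptyset)\le13/14$, and $W(y)=1$ if $y$ already cracks the lock. Whatever the action, one more attempt cannot increase $W$ in expectation.

The likelihood of the agent's observations factorizes over the locks. So the keys remain independent under the posterior, and the posterior of each key depends only on that lock's history $y_i$. An attempt changes only one $y_i$. Hence

$$\prod_{i=1}^n\frac{1+W(y_i)}2$$

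is a supermartingale, and it starts at no more than $(27/28)^n$. If $Z$ locks are never cracked, its final value is at least $2^{-Z}$. Markov's inequality gives

$$\Pr(Z\le n/40)\le2^{n/40}e^{-n/28}\le e^{-n/60}.$$

Assume $Z>n/40$, and consider the end of any episode. Let $N_i$ count the attempts at lock $i$, and let $N_{n+1}\ge1$ count the successes at the last lock. These numbers are nonincreasing in $i$. At an uncracked lock,

$$N_{i+1}\le N_i-\min\{N_i,T\}/8.$$

So at most $8N/T$ uncracked locks have $N_i\ge T$. At most $\log T/\log(8/7)\le8\log T$ of them have $N_i<T$. Thus $n/40<8N/T+8\log T$. ∎

**All agents and phases.** Let $i_j$ be the deepest lock attempted by any agent by the end of phase $j$, with $i_0=0$. Condition on the seed and on all data before phase $j$. The likelihood of these data does not involve the keys beyond $i_{j-1}$, so those keys are still independent and uniform.

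For each agent, consider the run it would make if phase $j$ lasted until episode $K$. Its actual run in that phase is a prefix of this one, however the end of the phase is decided. Apply Lemma F.2 to this run and the $n$ locks after $i_{j-1}$, treating the gate and the earlier locks as independent randomness. Do so for every

$$n\ge n_0:=\lceil60\log(488KP)\rceil\quad\text{with}\quad i_{j-1}+n\le L.$$

There are at most $KP$ pairs of a phase and an agent. So all these applications succeed except with probability at most $61KPe^{-n_0/60}\le1/8$.

The gate outcomes are independent Bernoulli($q$) variables. By a Chernoff bound, an agent passes the gate more than $2qk+s$ times in $k$ given episodes with probability at most $e^{-s}$. Take $s=\log(8K^2P)$. Except with probability $1/8$, this happens for no agent and no interval of episodes.

Assume both events, and let phase $j$ have $K_j$ episodes. If $i_j>i_{j-1}$, some agent passed the $i_j-i_{j-1}-1$ locks after $i_{j-1}$ during that phase. Hence

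$$i_j-i_{j-1}\le1+n_0+320\Big(\frac{2qK_j+s}{T}+\log T\Big).$$

Summing over the phases, the deepest lock ever attempted has index at most

$$\frac{640\,qK}{T}+C(R+1)\log(dKP).$$

Choose $q=\min\{1,TL/(1280K)\}$. The first term is then at most $L/2$, and the second is less than $L/2$ when $c$ is small. So, with probability at least $3/4$, nobody attempts lock $L$.

**The output.** On that event, $z_L$ is uniform given all data and the seed. By symmetry, with conditional probability at least $1/2$, the output policy passes lock $L$ with probability at most $1/2$. Its value is then at most half of the optimal value $q(H-L-1)$. With probability at least $3/8$, therefore,

$$\mathrm{SubOpt}(\pi;r)\ge\frac{qH}8\ge c\min\Big\{H,\frac{d^2H^2}K\Big\}.$$

This probability is an average over the keys, so the same bound holds for some fixed choice of keys. ∎
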